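\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\aaa}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\sss}{\mathbf{s}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
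\newcommand{\ww}{\mathbf{w}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}

\title{Integer Programming with Small Chv\'atal Rank Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A matrix $A$ has small Chv\'atal rank zero, or is supernormal, if its
own rows suffice as normals for the integer hull of
$\{\xx : A\xx\le\bb\}$ for every integer vector $\bb$. We ask whether
the right-hand sides can then be found efficiently, and prove that
they can. Thus integer programming is solvable in polynomial time for
supernormal matrices, as it is for unimodular ones. The Chv\'atal rank
of a supernormal $m\times n$ matrix is $O(mn\log m)$ whatever its
entries, and its largest value is $m/2+O(1)$ in each fixed dimension
$n\ge2$. More generally, we give a cutting plane algorithm whose
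running time is polynomial in the input size and the number of vectors
that iterated basis normalization generates from $A$.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

An inequality description of an integer hull has two ingredients, the
normals and the right-hand sides. Let $A\in\ZZ^{m\times n}$ have rank
$n$ and primitive rows, and for $\bb\in\ZZ^m$ put
$$Q_\bb:=\{\xx\in\RR^n : A\xx\le\bb\},\qquad
Q_\bb^I:=\conv(Q_\bb\cap\ZZ^n).$$
Cook, Gerards, Schrijver and Tardos \cite{CGST} showed that one finite
set of normals serves all the hulls $Q_\bb^I$. Bogart, Raymond and
Thomas \cite{BRT} construct such a set by {\em iterated basis
normalization} (IBN), and call the number of rounds required the {\em
small Chv\'atal rank} (SCR) of $A$. They prove that SCR is zero exactly
when $A$ is {\em supernormal} in the sense of Ho\c{s}ten, Maclagan and
Sturmfels \cite{HMS}. Together, these two papers give supernormal
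versions of the characterizations of unimodularity by triangulations,
total dual integrality and integral polyhedra.

The best known consequence of unimodularity is missing from this
picture, and in this paper we ask whether it also carries over. {\em
Can integer programs whose matrix has SCR zero be solved in polynomial
time?} For such a matrix, a non-empty $Q_\bb^I$ equals $Q_\beta$ where
$\beta_i$ is the maximum of the $i$th row over $Q_\bb\cap\ZZ^n$.
However, each $\beta_i$ is itself the value of an integer program.

The question does not appear to have been raised before, and the
general results that we know do not settle it. Supernormal matrices can
have exponentially large minors, so algorithms for bounded minors such
as \cite{AWZ} do not apply. Chv\'atal rank is polynomially bounded in
the unit cube \cite{ES,DP1}, but for arbitrary $\bb$ the bound from
\cite{CGST} is $(n\|A\|)^{O(n^2)}$, where $\|A\|$ is the largest
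absolute value of an entry; see \cite[Theorem 4]{ER}. Eisenbrand and
Rothvoss \cite{ER} show that the right-hand sides can be chosen affine
on residue classes of $\bb$, with a bound on the modulus that is triply
exponential in $n$. A short Chv\'atal-Gomory procedure is also no
guarantee of an algorithm, since polytopes of Chv\'atal rank one
already encode hard lattice problems \cite{DP2}.

Section~\ref{sec:def} recalls IBN and introduces our main tool, the
notion of an {\em anchor}. This is an integer point on a vertex or an
edge of a polyhedron.

In Section~\ref{sec:zero} we answer the question in the affirmative.
The Chv\'atal rank of a supernormal matrix is $O(mn\log m)$, and the
unmodified Chv\'atal-Gomory procedure computes all of $Q_\bb^I$ in
polynomial time (Theorem~\ref{thm:main}). The bound improves to
$(m-1)/2$ when the rows span a pointed cone, and to $m/2+O(1)$ when $n$
is fixed.

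In Section~\ref{sec:ibn} we drop the assumption on SCR. If IBN
terminates on $A$ with $N$ vectors, then every integer program with
matrix $A$ can be solved with at most $(m+1)N$ cuts, in time polynomial
in $N$ and the input size (Theorem~\ref{thm:ibn}). The algorithm does
not run IBN. Recognizing supernormality in polynomial time is posed as
a problem in \cite{BRT}, and we do not solve it, but our algorithm
makes recognition unnecessary for optimization. On any input, it either
solves the program or disproves supernormality in polynomial time.

Section~\ref{sec:lower} shows that the term $m/2$ is sharp. It also
shows that the hypothesis must be placed on the matrix. For individual
systems $A\xx\le\bb$ of SCR zero there is no polynomial time algorithm
unless $\mathrm{NP}=\mathrm{RP}$.

A theme of \cite{BRT} is that right-hand sides may take far longer to
appear than normals. Our results limit this delay when normals are
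counted by their number and not by the rounds that produce them. If IBN
terminates, then the cost of the right-hand sides is polynomial in the
length of its output.

\section{Main definitions}\label{sec:def}

Throughout, $A\in\ZZ^{m\times n}$ has rank $n$, and its rows form a set
$\A=\{\aaa_1,\dots,\aaa_m\}$ of distinct primitive vectors. All
polyhedra are rational. A row is {\em active} on a face of $Q_\bb$ if
its inequality holds with equality there. An {\em edge} is a face of
dimension one, bounded or not. We refer to \cite{Sch} for polynomial
time linear programming and Hermite normal forms.

The {\em Chv\'atal closure} $P^{(1)}$ of a polyhedron $P$ is cut out by
the inequalities $\cc\cdot\xx\le\lfloor\delta\rfloor$ for which
$\cc\in\ZZ^n$ and $\cc\cdot\xx\le\delta$ is valid on $P$. Set
$P^{(0)}:=P$ and $P^{(k+1)}:=(P^{(k)})^{(1)}$. Note that $P\subseteq R$
implies $P^{(k)}\subseteq R^{(k)}$. The {\em Chv\'atal rank} of $P$ is
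the least $k$ with $P^{(k)}=P^I$, and that of $A$ is the largest
Chv\'atal rank of a polyhedron $Q_\bb$ with $\bb\in\ZZ^m$.

\begin{definition}\cite{BRT}
A {\em basis cone} of a configuration in $\ZZ^n$ is a cone spanned by
$n$ linearly independent members. IBN starts from $\A^{(0)}:=\A$ and
takes $\A^{(k+1)}$ to be the union of the minimal Hilbert bases of the
basis cones of $\A^{(k)}$. The SCR of $A\xx\le\bb$ is the least $k$ for
which $Q_\bb^I$ can be described with normals from $\A^{(k)}$ and
integer right-hand sides. The SCR of $A$ is the maximum over
$\bb\in\ZZ^m$.
\end{definition}

The sets $\A^{(k)}$ increase with $k$. We write $\A^{(\infty)}$ for
their union and say that IBN {\em terminates} if it is finite. The
matrix $A$ is {\em supernormal} if, for each cone $C$ spanned by some of
its rows, every integer point of $C$ is a non-negative integer
combination of $\A\cap C$. The system $A\xx\le\bb$ is {\em tight} if
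each of its inequalities holds with equality at some integer point of
$Q_\bb$.

\begin{theorem}\cite[\S3]{BRT}\label{thm:BRT}
The following are equivalent.
\begin{enumerate}
\item The SCR of $A$ is zero.
\item $A$ is supernormal.
\item $\A^{(1)}=\A$.
\item $Q_\bb$ is integral whenever $A\xx\le\bb$ is tight.
\end{enumerate}
\end{theorem}

Examples include unimodular matrices, the configuration
$\{(1,\pp):\pp\in R\cap\ZZ^2\}$ of a lattice polygon $R$
\cite[Proposition 5.1]{HMS}, and the incidence matrix of an odd circuit
with a row of ones appended \cite[\S3]{BRT}. Here is a simple family
with exponentially large minors.

\begin{example}
Let $\uu_1,\dots,\uu_p\in\ZZ^k$ be a unimodular configuration of rank
$k$. Take the rows $(\uu_i,\mathbf 0)$ and $(j\uu_i,\ee_i)$ in
$\ZZ^{k+p}$, for $1\le i\le p$ and $0\le j\le q$. One of the maximal
minors is $\pm q^k$. Let $(\xx,\yy)$ be a vertex of a tight system. If
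$(j\uu_i,\ee_i)$ and $(j'\uu_i,\ee_i)$ are active there and $j<j'$,
then their convex combination $((j+1)\uu_i,\ee_i)$ is maximized there.
It is therefore active, and $\uu_i\cdot\xx\in\ZZ$. Eliminating $\yy$
from the active equations now shows that $\xx$ is determined by integer
values of some of the $\uu_i\cdot\xx$. So $\xx$ is integral, and then
so is $\yy$. By Theorem~\ref{thm:BRT} the matrix is supernormal.
\end{example}

For a supernormal matrix, one Chv\'atal closure costs $m$ linear
programs. If $Q_\bb\neq\emptyset$, define $\rho(\bb)\le\bb$ by
$$\rho(\bb)_i:=\big\lfloor\max\{\aaa_i\cdot\xx:\xx\in Q_\bb\}\big\rfloor .$$

\begin{lemma}\label{lem:round}
If $A$ is supernormal and $Q_\bb\ne\emptyset$, then
$Q_\bb^{(1)}=Q_{\rho(\bb)}$.
\end{lemma}

\begin{proof}
This is the usual argument for TDI systems \cite[\S23.1]{Sch}. Clearly
$Q_\bb^{(1)}\subseteq Q_{\rho(\bb)}$. Let $\cc\in\ZZ^n$ be maximized
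over $Q_\bb$ at a vertex $\vv$. By supernormality $\cc=\sum k_i\aaa_i$,
where the $k_i$ are positive integers and the rows that occur lie in
the normal cone at $\vv$. On $Q_{\rho(\bb)}$ we get
$\cc\cdot\xx\le\sum k_i\lfloor\aaa_i\cdot\vv\rfloor
\le\lfloor\cc\cdot\vv\rfloor$.
\end{proof}

The difficulty is to bound the number of closures. We will measure
progress as follows.

\begin{definition}
Suppose that $Q_\bb$ contains an integer point, and let
$\beta_i:=\max\{\aaa_i\cdot\xx:\xx\in Q_\bb\cap\ZZ^n\}$. The row
$\aaa_i$ is {\em settled} in $\bb$ if $b_i=\beta_i$. It is {\em newly
settled} in $\rho(\bb)$ if $\rho(\bb)_i=\beta_i<b_i$.
\end{definition}

Passing from $\bb$ to $\rho(\bb)$ does not change $\beta$, and
$\beta\le\rho(\bb)\le\bb$. Hence a settled row stays settled.

\begin{definition}
An {\em anchor} of a pointed polyhedron $P$ is an integer point that
lies on a face of dimension at most one. An edge of $P$ is {\em live}
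if it contains an integer point and has a non-integral endpoint.
\end{definition}

\begin{observation}\label{obs:anchor}
An anchor of $P$ is an anchor of every polyhedron $R\subseteq P$ that
contains it, because a face of $P$ meets $R$ in a face of $R$.
\end{observation}

To handle unbounded polyhedra, we call the vertices and the unbounded
edges of $Q_\bb$ its {\em ends}. The function
$\ell(\xx):=\sum_i\aaa_i\cdot\xx$ is negative on all non-zero recession
directions. So for large $\kappa$ the {\em truncation}
$$T_\kappa:=Q_\bb\cap\{\xx:\ell(\xx)\ge-\kappa\}$$
is a polytope whose vertices correspond to the ends of $Q_\bb$. They
are the vertices of $Q_\bb$ and one point on each unbounded edge.

\begin{lemma}\label{lem:hull}
If $Q_\bb$ is integral, then it is the convex hull of its anchors.
\end{lemma}

\begin{proof}
Every point lies in some $T_\kappa$. The vertices of $T_\kappa$ lie on
faces of $Q_\bb$ of dimension at most one, and each such face is the
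convex hull of its integer points.
\end{proof}

We also use two consequences of the simplex method. The vertices and
bounded edges of a pointed polyhedron form a connected graph. In a
polytope, the vertices that lie in a closed half-space induce a
connected subgraph.

\section{Integer hulls when small Chv\'atal rank is zero}\label{sec:zero}

In this section $A$ is supernormal.

\begin{theorem}\label{thm:main}
The Chv\'atal rank of a supernormal matrix $A\in\ZZ^{m\times n}$ is at
most
$$\Big(\frac{m-n}{2}+1\Big)\big((n+1)\ln m+1\big).$$
Given such an $A$ and any $\bb\in\ZZ^m$, a vector $\dd\in\ZZ^m$ with
$Q_\bb^I=Q_\dd$ can be computed in polynomial time. Hence integer
programs with a supernormal matrix are solvable in polynomial time.
\end{theorem}

The proof has two parts. We first show that if there is an anchor, then
every closure settles new rows. We then impose the inequalities of an
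arbitrary system in a few batches, each of which preserves an anchor.
The main case of the next lemma is that of a live edge $G$ with a
non-integral endpoint $F$.

\begin{lemma}\label{lem:key}
Let $F$ be an end of $Q_\bb$ with no integer point. Let $G\supset F$ be
a face of dimension $\dim F+1$ that has an integer point. Then some row
$\aaa_i$ attains its maximum $\gamma$ over $Q_\bb$ at every point of
$F$, and $\beta_i=\lfloor\gamma\rfloor<\gamma$. In particular, $\aaa_i$
is newly settled in $\rho(\bb)$. If $F$ is a vertex, then $G$ meets the
hyperplane $\aaa_i\cdot\xx=\beta_i$ in a single point, which is
integral.
\end{lemma}

\begin{proof}
After an integer translation, $\mathbf 0\in G$. Let $L_G$ and $L_F$ be
the linear spaces parallel to $G$ and $F$, and choose $\gv$ with
$$\ZZ^n\cap L_G=(\ZZ^n\cap L_F)\oplus\ZZ\gv.$$
A basis of this lattice extends to a basis of $\ZZ^n$, so some
$\cc\in\ZZ^n$ vanishes on $L_F$ and has $\cc\cdot\gv=1$. Changing the
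signs of $\cc$ and $\gv$ if necessary, we may assume that $F$ is the
face of $G$ on which $\cc$ is maximal.

Let $C$ be the cone spanned by the rows active on $F$, and let $\sss$
be the sum of the rows active on $G$. By linear programming duality,
$\cc$ is a vector of $C$ plus a linear combination of rows active on
$G$. So $\cc+k\sss\in C$ for a large integer $k$, and by
supernormality $\cc+k\sss$ is a sum of rows in $C$, with repetitions
allowed. Each of these rows is maximized over $Q_\bb$ at all points of
$F$. Its restriction to $L_G$ is therefore a non-negative integer
multiple of that of $\cc$. Since $\sss$ vanishes on $L_G$, one of them,
$\aaa_i$, agrees with $\cc$ on $L_G$.

The level sets of $\aaa_i$ in $L_G$ are $H_t:=t\gv+L_F$, and
$F\subseteq H_\gamma$. For $t\in\ZZ$, the set $H_t$ is either an
integer point or a line in which every ray contains integer points.
Hence $\gamma\notin\ZZ$. As $\mathbf 0\in G$, we have
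$0\le\lfloor\gamma\rfloor<\gamma$, so $G$ meets
$H_{\lfloor\gamma\rfloor}$. If $F$ is a vertex, the intersection is the
integer point $\lfloor\gamma\rfloor\gv$. Otherwise it contains a ray
parallel to $F$, and so it again contains an integer point. Thus
$\beta_i=\lfloor\gamma\rfloor=\rho(\bb)_i<\gamma\le b_i$.
\end{proof}

\begin{lemma}\label{lem:two}
Suppose that $Q_\bb$ has an anchor.
\begin{enumerate}
\item If no row is newly settled in $\rho(\bb)$, then $Q_\bb$ is
integral.
\item If exactly one row is newly settled in $\rho(\bb)$, then
$Q_{\rho(\bb)}$ is integral.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By Lemma~\ref{lem:key} no edge is live. So the anchor is a vertex
or lies on an edge with an integral endpoint, and every neighbor of an
integral vertex is integral. By connectivity, all vertices are
integral.

(2) Let $\aaa_i$ be the newly settled row. Every application of
Lemma~\ref{lem:key} must produce this row. Put
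$P:=Q_\bb\cap\{\xx:\aaa_i\cdot\xx\le\beta_i\}$. Since
$Q_\bb^I\subseteq Q_{\rho(\bb)}\subseteq P\subseteq Q_\bb$, it suffices
to show that $P$ is integral.

Call an end of $Q_\bb$ {\em good} if it contains an integer point, and
{\em low} if it meets $P$. Good ends are low. There is at least one
good end. Otherwise the anchor would lie on a bounded edge with two
non-integral endpoints, and Lemma~\ref{lem:key} would give
$\aaa_i\cdot\xx>\beta_i$ at both endpoints, hence at the anchor.

We claim that all low ends are good. The function $\aaa_i\cdot\xx$ does
not increase along an unbounded edge. So for large $\kappa$, the low
ends correspond to the vertices of $T_\kappa$ with
$\aaa_i\cdot\xx\le\beta_i$, and these induce a connected graph. It is
thus enough to consider a good end $F_0$ that is adjacent in $T_\kappa$
to an end $F$ that is not good, and to show that $F$ is not low. There
are two possibilities for the edge of $T_\kappa$ that joins them.
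\begin{itemize}
\item It is part of an edge $G$ of $Q_\bb$. Then $F$ is a vertex, since
otherwise $F=G$ would contain $F_0$.
\item It is the section of a two-dimensional face $G$ of $Q_\bb$ by
$\ell(\xx)=-\kappa$. Then $F$ and $F_0$ are unbounded edges of $G$.
\end{itemize}
In both cases $F_0\subseteq G$, so Lemma~\ref{lem:key} applies to $F$
and $G$. It gives $\aaa_i\cdot\xx>\beta_i$ on $F$, which proves the
claim.

A vertex of $P$ is either a low vertex of $Q_\bb$, and so integral, or
a point at which an edge $G$ of $Q_\bb$ crosses the hyperplane
$\aaa_i\cdot\xx=\beta_i$. In the second case $G$ has an endpoint $F$
with $\aaa_i\cdot\xx>\beta_i$, which cannot be integral. Moreover $G$
is a low end or has a low endpoint, so it contains an integer point. By
the last assertion of Lemma~\ref{lem:key}, the crossing point is
integral.
\end{proof}

\begin{proposition}\label{prop:anchored}
If $Q_\bb$ has an anchor and $u$ rows are not settled in $\bb$, then
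the Chv\'atal rank of $Q_\bb$ is at most $(u+1)/2\le(m-n)/2+1$.
\end{proposition}

\begin{proof}
Let the rank be $r\ge1$. The closures are the polyhedra
$Q_{\rho^k(\bb)}$ by Lemma~\ref{lem:round}, and all of them have an
anchor by Observation~\ref{obs:anchor}. By Lemma~\ref{lem:two}, each of
the first $r-1$ rounds settles at least two new rows and the last
settles at least one. So $2r-1\le u$. At least $n-1$ rows are active at
the anchor, and these are settled in $\bb$. So $u\le m-n+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\bb$ and put $r:=\lfloor(m-n)/2\rfloor+1$. For $s=0,1,\dots$ we
construct an integral polyhedron $R_s$, of the form $Q_\dd$ with
$\dd\in\ZZ^m$, and a set $U_s\subseteq\{1,\dots,m\}$ such that
\begin{enumerate}
\item[(a)] $Q_\bb^{(sr)}\subseteq R_s$,
\item[(b)] $\aaa_i\cdot\xx\le b_i$ is valid on $R_s$ for all
$i\notin U_s$, and
\item[(c)] $|U_s|\le m\big(1-\frac1{n+1}\big)^s$.
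\end{enumerate}
Let $U_0:=\{1,\dots,m\}$ and $R_0:=Q_{(t,\dots,t)}$, where
$t\ge\max_ib_i$ is a positive multiple of all non-zero maximal minors
of $A$.

Suppose that $R_s$ and $U_s$ are given. If $Q_\bb^{(sr)}$ is empty,
then it equals $Q_\bb^I$ and we stop. Otherwise take a point $\pp$ in
it, so that $\pp\in Q_\bb\cap R_s$. By Lemma~\ref{lem:hull} and
Carath\'eodory's theorem, $\pp$ is a convex combination of at most
$n+1$ anchors of $R_s$. Each inequality of $A\xx\le\bb$ holds at $\pp$,
hence at one of these anchors. So for some anchor $\zz$ the set
$J:=\{i\in U_s:\aaa_i\cdot\zz\le b_i\}$ has at least $|U_s|/(n+1)$
elements. The polyhedron
$$K:=R_s\cap\{\xx:\aaa_i\cdot\xx\le b_i\text{ for all }i\in J\}$$
has matrix $A$ and an integer right-hand side. It contains
$Q_\bb^{(sr)}$, and it has the anchor $\zz$ by
Observation~\ref{obs:anchor}. By Proposition~\ref{prop:anchored} and
Lemma~\ref{lem:round}, $R_{s+1}:=K^{(r)}$ is integral and of the
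required form. With $U_{s+1}:=U_s\setminus J$, conditions (a)--(c) hold
for $s+1$.

For $s=\lfloor(n+1)\ln m\rfloor+1$, condition (c) forces
$U_s=\emptyset$. Then $R_s$ is an integral polyhedron inside $Q_\bb$,
and so $Q_\bb^{(sr)}\subseteq R_s\subseteq Q_\bb^I$. This proves the
bound.

The polyhedra $R_s$ serve only for the analysis. To compute $\dd$,
apply $\rho$ repeatedly to $\bb$ until the vector stops changing or the
polyhedron is empty. This takes polynomially many linear programs with
matrix $A$. If $\Delta$ is the largest absolute value of a maximal
minor, then duality and Cramer's rule give
$\|\rho(\bb)\|_\infty\le n\Delta\|\bb\|_\infty$. Hence all right-hand
sides that occur have polynomial size. An integer program over $Q_\bb$
is then solved by linear programming over $Q_\dd$, whose vertices are
integral.
\end{proof}

The factor $(n+1)\ln m+1$ is the price of finding anchors. In two
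situations it can be removed.

\begin{theorem}\label{thm:sharp}
Let $A\in\ZZ^{m\times n}$ be supernormal.
\begin{enumerate}
\item If $\cone(\A)$ is pointed, then the Chv\'atal rank of $A$ is at
most $(m-1)/2$.
\item In general it is at most $m/2+c(n)$, where $c(n)$ depends only on
$n$.
\end{enumerate}
\end{theorem}

Part (2) rests on three classical facts, in which $\varphi$ and
$\omega$ are non-decreasing integer functions.
\begin{enumerate}
\item[(F1)] If $F$ is a face of $P$, then $F^{(k)}=F\cap P^{(k)}$
\cite[\S23.1]{Sch}.
\item[(F2)] A polyhedron in $\RR^n$ with no integer point has
Chv\'atal rank at most $\varphi(n)$ \cite{CCT}.
\item[(F3)] A polyhedron in $\RR^n$ with no integer point has width at
most $\omega(n)$ along some non-zero integer vector. This is
Khinchine's flatness theorem; see \cite{KL}.
\end{enumerate}

\begin{lemma}\label{lem:fixed}
There is a number $f(n)$ such that $P^{(f(n))}$ has an anchor for every
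pointed polyhedron $P\subseteq\RR^n$ with an integer point.
\end{lemma}

\begin{proof}
Write $\omega=\omega(n)$, $\varphi=\varphi(n)$ and
$k=1+(\omega+1)(\varphi+1)$. Let $F$ be a face of $P$ of dimension
$e\ge2$ with an integer point. We show that $F^{(k)}$ has a face of
dimension less than $e$ with an integer point. By (F1) this is a face
of $P^{(k)}$, so we may take $f(n)=nk$.

Identify the affine hull of $F$ with $\RR^e$ and its integer points
with $\ZZ^e$. We first find a non-zero $\cc\in\ZZ^e$ with a finite
maximum $\gamma$ on $F$, such that $\cc\cdot\zz\ge\gamma-\omega-1$ for
some integer point $\zz\in F$.

Suppose that the recession cone of $F$ has dimension $e$. Let $\cc$ be
the primitive outer normal of one of its facets. The section of $F$ by
$\cc\cdot\xx=\lfloor\gamma\rfloor$ contains a translate of that facet,
and hence an integer point. In the remaining case, some non-zero
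integer vectors give $F$ finite width. Let $\cc$ be one of least width
$W$. If $W\le\omega+1$, any integer point of $F$ will do. If not,
shrink $F$ by the factor $(\omega+1)/W$ towards a point that maximizes
$\cc$. The result lies in $F$ and has width at least $\omega+1$ along
every non-zero integer vector, with equality for $\cc$. By (F3) it
contains the required $\zz$.

We now lower the right-hand side one unit at a time, as in \cite{CGST}.
The inequality $\cc\cdot\xx\le\lfloor\gamma\rfloor$ holds on $F^{(1)}$.
Suppose that $\cc\cdot\xx\le t$ holds on $F^{(j)}$, where $t\in\ZZ$,
and that no integer point of $F$ attains equality. By (F1) and (F2),
$\cc\cdot\xx<t$ on $F^{(j+\varphi)}$, and so $\cc\cdot\xx\le t-1$ on
$F^{(j+\varphi+1)}$. After at most $\omega+1$ such steps an integer
point attains equality. The inequality then defines the desired face of
$F^{(k)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
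Part (2) follows from (F2) if $Q_\bb^I$ is empty, and from
Lemmas~\ref{lem:fixed} and~\ref{lem:round} and
Proposition~\ref{prop:anchored} otherwise.

For (1) we induct on $n$. If $n=1$, then $m=1$ and the rank is zero.
Let $n\ge2$ and let $C$ be a facet of $\cone(\A)$, containing $m_0$
rows. After a unimodular change of coordinates, these rows have last
coordinate zero and all other rows have negative last coordinate. The
rows in $C$ form a supernormal matrix of rank $n-1$, and their
inequalities define $P\times\RR$ for a polyhedron
$P\subseteq\RR^{n-1}$. Since $C$ is pointed, $P$ has a full-dimensional
recession cone and so contains integer points. By induction, after at
most $(m_0-1)/2$ rounds the closure of $Q_\bb$ lies in
$$K:=Q_\bb\cap(P^I\times\RR).$$
Write $K=Q_\dd$, using the tight description of $P^I$ for the rows in
$C$.

If $\yy\in P\cap\ZZ^{n-1}$, then $(\yy,t)\in K$ for all large $t$. Thus
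the rows in $C$ are settled in $\dd$, and a vertex $\yy$ of $P^I$ gives
an anchor of $K$. Next, let $\aaa_i$ span an extreme ray of $\cone(\A)$
outside $C$. Some integer vector is orthogonal to $\aaa_i$ and has
negative product with every other row. Adding a large multiple of it to
an integer solution of $\aaa_i\cdot\xx=d_i$ shows that $\aaa_i$ is
settled as well. By Proposition~\ref{prop:anchored}, $K$ has Chv\'atal
rank at most $(m-m_0)/2$. Since $K^I=Q_\bb^I$, the total is at most
$(m-1)/2$.
\end{proof}

\begin{problem}
Is the Chv\'atal rank of a supernormal matrix with $m$ rows $O(m)$,
uniformly in the dimension?
\end{problem}

\section{Application to matrices on which IBN terminates}\label{sec:ibn}

We no longer assume that $A$ is supernormal. If IBN terminates, then
$\A^{(\infty)}$ is supernormal by Theorem~\ref{thm:BRT}. Its vectors
lie in $\cone(\A)$, so they can be appended to $A\xx\le\bb$ as
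redundant inequalities. Theorem~\ref{thm:main} gives the following.

\begin{corollary}
If $N:=|\A^{(\infty)}|$ is finite, then the Chv\'atal rank of $A$ is
$O(Nn\log N)$.
\end{corollary}

This is not yet an algorithm. Even when $N$ is small, one round of IBN
may inspect exponentially many basis cones. We therefore generate
vectors of $\A^{(\infty)}$ one at a time, when a live edge calls for
them.

\begin{theorem}\label{thm:ibn}
There is a deterministic cutting plane algorithm for the problem
$$\max\{\ww\cdot\xx:A\xx\le\bb,\ \xx\in\ZZ^n\}$$
that only uses Chv\'atal-Gomory cuts with normals in $\A^{(\infty)}$.
If $N:=|\A^{(\infty)}|$ is finite, then it solves the problem with at
most $(m+1)N$ cuts, in time polynomial in $N$ and the size of
$(A,\bb,\ww)$.
\end{theorem}

Cuts through a known integer point are the basis of primal cutting
plane methods \cite{Young,LL}, and cuts from Hermite normal forms
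appear in \cite{Bowman,HR}. Lemma~\ref{lem:cut} combines these two
ideas. Primal methods reach the edge to be cut by pivoting, which gives
no polynomial bound, so we use bisection instead. In the next two
lemmas $P=\{\xx:B\xx\le\dd\}$, where $B$ and $\dd$ are integral and $B$
has rank $n$.

\begin{lemma}\label{lem:edge}
Given an anchor and a non-integral vertex of $P$, a live edge can be
found in polynomial time.
\end{lemma}

\begin{proof}
If the anchor is not a vertex, compute an endpoint of its edge. If that
endpoint is not integral, we are done. So we may assume that we know a
face $G$, initially $P$, with an integral vertex $\uu$ and a
non-integral vertex $\vv$. If $\dim G=1$, then $G$ is live. Otherwise
we find a proper face of $G$ with two such vertices, and repeat.

Let $\cc_0$ and $\cc_1$ be the sums of the rows active at $\uu$ and at
$\vv$. They are maximized only at $\uu$ and only at $\vv$. If their
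restrictions to the linear space parallel to $G$ are proportional, add
to $\cc_0$ a row active at $\uu$ whose restriction is not proportional
to them. Such a row exists because $\dim G\ge2$ and the rows active at
$\uu$ span $\RR^n$. Now for each $t\in[0,1]$ the objective
$\cc_t:=(1-t)\cc_0+t\cc_1$ is bounded above and non-constant on $G$.

Each vertex $\xx$ of $G$ defines an affine function
$t\mapsto\cc_t\cdot\xx$. Call $t$ a {\em crossing} if two different
functions of this kind agree at $t$. By Cramer's rule we can write down
a number $D$ of polynomial size that bounds the denominators of all
crossings. Bisect $[0,1]$, solving a linear program over $G$ at each
midpoint, and always keep an integral optimal vertex at the left
endpoint and a non-integral one at the right. After $O(\log D)$ steps
we have an interval $[t,t']$ of length less than $D^{-2}$, with such
vertices $\uu'$ and $\vv'$. It contains at most one crossing.

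By continuity some $t^*\in[t,t']$ satisfies
$\cc_{t^*}\cdot\uu'=\cc_{t^*}\cdot\vv'$, and we can compute it. We
claim that $\uu'$ is optimal at $t^*$. If $\uu'$ and $\vv'$ define the
same function, then $\uu'$ is optimal at $t$ and $t'$, hence between
them. Otherwise $t^*$ is the only crossing in the interval, whereas a
vertex better than $\uu'$ at $t^*$ would give a crossing in $[t,t^*)$.
This proves the claim. So the face of $G$ that maximizes $\cc_{t^*}$ is
proper and contains $\uu'$ and $\vv'$.
\end{proof}

\begin{lemma}\label{lem:cut}
Given a live edge $E$ of $P$ with a non-integral endpoint $\vv$, one
can find in polynomial time a vector $\hh$ with the following
properties.
\begin{enumerate}
\item It lies in the minimal Hilbert basis of a basis cone spanned by
rows active at $\vv$, and its coefficients in these rows lie in
$[0,1]$.
\item The cut $\hh\cdot\xx\le\lfloor\hh\cdot\vv\rfloor$ is violated by
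$\vv$ and holds with equality at an integer point of $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zz$ be the integer point of $E$ nearest to $\vv$. Then
$\vv=\zz+\theta\gv$ with $\gv\in\ZZ^n$ primitive and $0<\theta<1$.
Choose a row $\cc_1$ active at $\vv$ with $\cc_1\cdot\gv>0$, and
linearly independent rows $\cc_2,\dots,\cc_n$ active on $E$. Together
they form a basis of $\RR^n$. The lattice
$$\Lambda:=\Big\{\lambda\in\RR^n:\sum_i\lambda_i\cc_i\in\ZZ^n\Big\}$$
contains $\ZZ^n$. Among its vectors whose first $i-1$ coordinates
vanish, the $i$th coordinates form a group $\delta_i\ZZ$ with
$0<\delta_i\le1$. The Hermite normal form of $\Lambda$ provides in
polynomial time a vector $\lambda\in\Lambda$ with
$$\lambda_1=\delta_1\qquad\text{and}\qquad
0\le\lambda_i<\delta_i\quad(i\ge2).$$
Put $\hh:=\sum_i\lambda_i\cc_i$.

Suppose that $\lambda=\mu+\nu$ with $\mu,\nu\in\Lambda$ non-zero and
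non-negative. One of the two, say $\mu$, has first coordinate zero. Its
first non-zero coordinate then satisfies $\mu_i\ge\delta_i>\lambda_i$,
which contradicts $\nu_i\ge0$. This proves (1).

For $\mu\in\Lambda$ we have
$(\sum_i\mu_i\cc_i)\cdot\gv=\mu_1(\cc_1\cdot\gv)$. Since $\gv$ is
primitive, these numbers run through $\ZZ$. Hence
$\hh\cdot\gv=\delta_1(\cc_1\cdot\gv)=1$. So
$\hh\cdot\vv=\hh\cdot\zz+\theta$, which proves (2).
\end{proof}

\begin{algorithm}\label{alg:cut}
We maintain a polyhedron $P$ and an anchor $\zz$ of $P$. To {\em
resolve} an objective $\cc$ means to do the following.
\begin{enumerate}
\item[(i)] By linear programming, find a vertex $\vv$ of $P$ that
maximizes $\cc$, or one that is the endpoint of an unbounded edge along
which $\cc$ increases.
\item[(ii)] If $\vv$ is integral, return it, with the edge if there is
one. Otherwise find a live edge by Lemma~\ref{lem:edge}, add the cut of
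Lemma~\ref{lem:cut} to $P$, and go to (i).
\end{enumerate}
The algorithm itself has three steps.
\begin{enumerate}
\item Compute a vertex $\uu$ of $Q_{(1,\dots,1)}$ and a positive
integer $t\ge\max_ib_i$ of polynomial size with $t\uu\in\ZZ^n$. Set
$P:=Q_{(t,\dots,t)}$ and $\zz:=t\uu$.
\item For $i=1,\dots,m$, resolve $-\aaa_i$, obtaining $\vv$.
\begin{itemize}
\item If $\vv$ is optimal and $\aaa_i\cdot\vv>b_i$, report that the
program is infeasible and stop.
\item Otherwise let $\zz$ be $\vv$ if $\vv$ is optimal, and the first
integer point of the unbounded edge with $\aaa_i\cdot\zz\le b_i$ if it
is not. Add $\aaa_i\cdot\xx\le b_i$ to $P$.
\end{itemize}
\item Resolve $\ww$. Output $\vv$ if it is optimal, and otherwise
report that the program is unbounded.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:ibn}]
By Lemma~\ref{lem:cut}(1) every cut is a Chv\'atal-Gomory cut, so it
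removes no integer point. Hence $P$ always contains $Q_\bb\cap\ZZ^n$,
and $\zz$ remains an anchor by Observation~\ref{obs:anchor}. After
step (2) we also have $P\subseteq Q_\bb$. So all three kinds of output
are correct. By Lemma~\ref{lem:cut}(1) and induction, every normal in
the description of $P$ lies in $\A^{(\infty)}$.

While one objective is being resolved, the set $P\cap\ZZ^n$ does not
change. By Lemma~\ref{lem:cut}(2), a cut with normal $\hh$ has
right-hand side $\max\{\hh\cdot\xx:\xx\in P\cap\ZZ^n\}$. A second cut
with the same normal would therefore be the same inequality, and could
not be violated by a vertex. So each of the $m+1$ objectives requires
at most $N$ cuts.

Each cut combines $n$ earlier inequalities with multipliers in $[0,1]$.
It thus raises the largest absolute value of a coefficient or
right-hand side by a factor of at most $n$. All numbers therefore have
size polynomial in $N$ and the input size, and each step takes time
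polynomial in the current description of $P$.
\end{proof}

We make no claim that Algorithm~\ref{alg:cut} stops when IBN does not.
It can, however, be interrupted with a certificate.

\begin{corollary}
There is a polynomial time algorithm that, given any $A$, $\bb$ and
$\ww$, either solves the integer program or outputs a vector of
$\A^{(1)}\setminus\A$, together with a basis cone of $\A$ in whose
minimal Hilbert basis it lies.
\end{corollary}

\begin{proof}
Stop Algorithm~\ref{alg:cut} at the first cut whose normal is not in
$\A$. By the preceding proof, at most $(m+1)m$ cuts come before it.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We first show that the constant $1/2$ in Section~\ref{sec:zero} is
correct. The example is the tip of the classical triangle of large
Chv\'atal rank \cite[Chapter 23]{Sch}, which is also used in
\cite[\S2]{BRT}, with its Hilbert basis filled in.

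\begin{theorem}\label{thm:lower}
For all $m\ge n\ge2$ there is a supernormal $A\in\ZZ^{m\times n}$, with
$\cone(\A)$ pointed, whose Chv\'atal rank is at least
$\lceil(m-n)/2\rceil$.
\end{theorem}

\begin{proof}
Put $q:=m-n+1$ and $j:=\lfloor q/2\rfloor=\lceil(m-n)/2\rceil$. Consider
the $m$ inequalities
$$x_1+ix_2\le\Big\lceil\frac{j+i}{2}\Big\rceil\quad(-j\le i\le q-j),
\qquad x_3\le0,\ \dots,\ x_n\le0.$$
A basis consists of $\ee_3,\dots,\ee_n$ and two rows of the first kind.
The minimal Hilbert basis of its cone adds only the rows between these
two. So $A$ is supernormal by Theorem~\ref{thm:BRT}.

The point $\pp_k:=(\frac{j-k}2,\frac12,0,\dots,0)$ lies in the $k$th
closure. This is clear for $k=0$, and the induction step follows from
Lemma~\ref{lem:round} and
$\lfloor\frac{j-k+i}{2}\rfloor\ge\frac{j-k-1+i}{2}$. The inequalities
with $i=\pm j$ read $x_1\le j(1-x_2)$ and $x_1\le jx_2$, so every
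integer solution has $x_1\le0$. Hence $\pp_k$ is outside the integer
hull for $k<j$.
\end{proof}

\begin{corollary}
For fixed $n\ge2$, the largest Chv\'atal rank of a supernormal
$m\times n$ matrix is $m/2+O(1)$. For $n=2$ and $\cone(\A)$ pointed, it
is exactly $\lfloor(m-1)/2\rfloor$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:sharp} and~\ref{thm:lower}.
\end{proof}

\begin{remark}
The number of cuts in Theorem~\ref{thm:ibn} must grow linearly with
$N$. Keep only the two inequalities with $i=\pm j$ in the plane, so
that $N=2j+1$. After any $k$ Chv\'atal-Gomory cuts the point $\pp_k$
survives. So at least $j$ cuts are needed to maximize $x_1$.
\end{remark}

SCR is also defined in \cite{BRT} for a single system. Our proofs pass
through many right-hand sides other than $\bb$, and an assumption on
the given one alone is not enough.

\begin{proposition}
Deciding whether $Q_\bb$ has an integer point is NP-hard for systems
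$A\xx\le\bb$ of SCR at most one. It cannot be done in polynomial time
for systems of SCR zero unless $\mathrm{NP}=\mathrm{RP}$.
\end{proposition}

\begin{proof}
Encode a CNF formula by its clause inequalities and the bounds
$0\le x_i\le1$, keeping only the strongest inequality with each normal.
If there is at most one satisfying assignment, then the integer hull is
empty or a point. It is then described by the normals $\pm\ee_i$, and
so the SCR of the system is zero. Valiant and Vazirani \cite{VV} showed
that a polynomial time satisfiability test for such formulas implies
$\mathrm{NP}=\mathrm{RP}$.

For an arbitrary formula, choose an integer $D$ of polynomial size such
that every $0/1$ polytope in $\RR^n$ can be described with integer
normals $\cc$ satisfying $\|\cc\|_1\le D$ \cite[\S10.2]{Sch}. Add a
variable $t$ and the inequalities $\pm t\le0$ and $\pm Dx_i+t\le D$.
This only places the polytope in the hyperplane $t=0$. Each such vector
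$(\cc,1)$ lies in a basis cone spanned by rows $(\pm D\ee_i,1)$. It
belongs to the minimal Hilbert basis of that cone because its last
coordinate is one. So the new system has SCR at most one.
\end{proof}

The corresponding question for matrices remains open. In
Section~\ref{sec:ibn} we needed the normals of all intermediate
closures to be few, and not only those of the integer hulls.

\begin{problem}
What is the complexity of integer programming for matrices of SCR one?
Given $A$ and a list of normals sufficient for all of its integer
hulls, can $Q_\bb^I$ be computed in time polynomial in the size of $A$,
$\bb$ and the list?
\end{problem}

\end{document}
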